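# Time-Constrained Restless Bandits with a Bounded Promotion Effect: A Horizon-Free Guarantee for the Index–Knapsack Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

For a food promotion problem, Jacko and Niño-Mora proposed filling the promotion space in each period by solving a 0-1 knapsack problem whose values are marginal productivity indices. We prove a worst-case guarantee for the expected loss of this heuristic. Suppose that promotion multiplies the odds of a sale by at most $\Lambda$. Suppose also that either every item takes at most a fraction $1-\gamma$ of the space, or every item takes at least a fraction $\gamma$. Then the loss is at most $(\Lambda/\gamma)^{O(\Lambda)}$ times the optimum, whatever the horizon, the number of items, their costs, sale rates and release times. For fixed $\gamma$ the worst-case ratio is $\Lambda^{\Theta(\Lambda)}$, and neither hypothesis can be dropped. We also treat general finite-horizon restless bandits with nonnegative costs and an analogous bound on the effect of selection over a lifetime. If each takes at most a small fraction $\delta$ of the space, a linear programming policy is within a factor $1+O(\sqrt{\delta\log(1/\delta)})$ of optimal, with a constant that depends only on that bound.

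## 1 Introduction

### 1.1 Motivating Problem: Food Promotion over Long Horizons

A retailer has a small display that raises the chance of selling whatever is placed on it, and pays for each product still unsold at its deadline. Jacko and Niño-Mora [12] modelled this as the Knapsack Problem for Perishable Items (KPPI). Their *MPI heuristic* computes a marginal productivity index (MPI) for each product in isolation and solves a knapsack problem with these values.

In their experiments its average relative suboptimality gap stayed within 5% and eventually fell as the horizon grew, while earliest-deadline-first and random selection deteriorated. We ask whether the relative gap can be bounded independently of the horizon.

The difficulty is that the objective is a loss. A product with a distant deadline is almost always sold, so the optimal loss can be exponentially small and is determined by rare events. An error that is small relative to revenue may be huge relative to the loss.

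### 1.2 Our Model and Knapsack Problem Literature

We measure the promotion effect by the odds ratio of a sale. In a logit demand model this ratio does not depend on how quickly a product sells, so bounding it still allows arbitrarily different time scales. We also allow release times and arbitrary time-dependent costs.

Some restriction is needed. If selected items surely disappear and rested items never do, achieving zero loss by a common deadline is the bin packing problem. No polynomial-time policy then has a finite ratio unless P = NP.

Later work on the KPPI [5, 11] derives indices for richer models and supports them numerically. In related models, guarantees are known for the *reward*. Myopic policies earn half the optimum in a class of stochastic depletion problems [2], and there is a quasi-polynomial approximation scheme for serving impatient customers [17]. These do not bound the relative loss. Guarantees for online scheduling with general cost functions use a faster machine [10], whereas we use no extra capacity.

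### 1.3 Bandit Problem Literature

Restless bandits are PSPACE-hard [16]. Whittle's index policy [19] is usually justified by limits with many arms [18]; see the survey [15]. Guha, Munagala and Shi [6] obtain constant factors for the average reward of monotone bandits, using a modified index. For age-of-information scheduling, Whittle's policy has an instance-dependent guarantee [13]. For age-dependent holding costs, Whittle indices have been derived and tested by simulation [14].

Policies based on Lagrangian or linear relaxations have small additive gaps in finite-horizon problems [1, 3, 9] and in queues with evolving costs [4]. Those bounds depend on the cost range and on the horizon or lifetimes. We know of no earlier bound on the relative loss in the KPPI that is uniform in these quantities.

### 1.4 Paper Overview

Our contributions are:

1. a horizon-free constant factor for the unmodified MPI heuristic, under a bounded odds ratio and a condition on the weights (Sections 2 and 3);
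2. relative asymptotic optimality, as the weights become small, of a policy for items with arbitrary finite state spaces and a bounded lifetime effect of selection (Section 4);
3. instances showing that the order $\Lambda^{\Theta(\Lambda)}$ is correct, that both hypotheses are needed, and that the naive rules have no such guarantee (Section 5).

The constant is far too large to account for the 5% observed on random instances. What we establish is that the ratio cannot grow with the horizon or the size of the problem.

## 2 Perishable Items with a Bounded Promotion Effect

There are epochs $t=0,\dots,T$ and finitely many items. The capacity is scaled to $1$. Item $i$ has weight $w_i\in(0,1]$ and is released at epoch $r_i$. It costs $c_i(t)\ge0$ at each epoch $t$ at which it is present, with $c_i(t)=0$ for $t>T$.

At epoch $t$ a policy sees the set $S_t$ of present items and selects $B_t\subseteq S_t$ of total weight at most $1$. Independently of everything else, item $i$ stays with probability $p_i$ if selected and $q_i$ if rested, where $0<p_i<q_i<1$. The KPPI of [12], with deadlines $T_i$ and discount factor $\beta\le 1$, has $r_i=0$ and $c_i(t)=\beta^{T_i}c_i\mathbf 1\{t=T_i\}$.

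Fix an integer $\Lambda\ge2$ and $\gamma\in(0,1/2]$. Our hypotheses are:

* **(O)** $\dfrac{q_i(1-p_i)}{p_i(1-q_i)}\le\Lambda$ for all $i$.
* **(W)** Either $w_i\le1-\gamma$ for all $i$, or $w_i\ge\gamma$ for all $i$.

Equal weights satisfy (W) with $\gamma=1/2$, even when only one item fits. Put $d_i=1-q_i$ and $g_i=q_i/p_i-1$. We drop the subscript when discussing one item. Hypothesis (O) gives
$$g\le(\Lambda-1)d,\qquad q/p\le\Lambda,\qquad 1-p\le\Lambda d. \tag{1}$$

### 2.1 Restless Bandit Relaxation

Let $J^*$ be the optimal expected cost when all releases are known in advance. Let $R(b)$ be the optimum when the knapsack constraint is replaced by
$$\sum_i w_i\Pr(i\in B_t)\le b\quad\text{for every }t.$$
This is Whittle's relaxation, imposed in each epoch. It is a linear program, solved by running a randomized Markov policy on each item separately. Its value is convex in $b$, and $R:=R(1)\le J^*$.

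Define
$$m(t)=\sum_{s\ge t}c(s)p^{s-t},\qquad v(t)=(q-p)\,m(t+1).$$
Thus $m(t)$ is the cost-to-go of an item that is always selected. Since $m(t)=c(t)+p\,m(t+1)$,
$$v(t)\le g\,m(t),\qquad v(t+1)\le v(t)/p. \tag{2}$$

**Lemma 2.1.** *Under any policy, the expected cost of item $i$ is $m_i(r_i)+\sum_t v_i(t)\Pr(i\in S_t\setminus B_t)$.*

*Proof.* Given the history and $B_t$, the expectation of $m_i(t+1)\mathbf 1\{i\in S_{t+1}\}$ is
$$(m_i(t)-c_i(t))\mathbf 1\{i\in S_t\}+v_i(t)\mathbf 1\{i\in S_t\setminus B_t\}.$$
Sum over $t\ge r_i$. ∎

### 2.2 Marginal Productivity Index and Main Result

Consider one item, and charge $\beta^s\nu$ for selecting it at epoch $s$. Its MPI $\nu^*(t)$ is the largest $\nu$ at which selecting at epoch $t$ is optimal. For deadline costs, a closed form is given in [12].

**Proposition 2.2.** *Under (O), each item is indexable, and $\nu(t):=\beta^t\nu^*(t)$ satisfies*
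$$v(t)\le\nu(t)\le\Lambda v(t). \tag{3}$$

*Proof.* Let $V_\nu$ be the optimal cost-to-go. Selecting at $t$ is optimal exactly when $\beta^t\nu-(q-p)V_\nu(t+1)\le0$. Each selection removes the item with probability $1-p$, so $V_\nu(t+1)$ is a minimum of affine functions of $\nu$ with slopes in $[0,\beta^t/(1-p)]$. By (1), the expression being tested increases in $\nu$ with slopes in $[\beta^t/\Lambda,\beta^t]$. At $\nu=0$ it equals $-v(t)$. ∎

The MPI heuristic chooses a feasible $B_t\subseteq S_t$ maximizing $\sum_{i\in B_t}\nu_i(t)$, with ties broken arbitrarily. Let $J^{\rm MPI}$ be its expected cost.

**Theorem 2.3.** *There is an absolute constant $C$ such that, under (O) and (W),*
$$J^{\rm MPI}\le(\Lambda/\gamma)^{C\Lambda}\,R\le(\Lambda/\gamma)^{C\Lambda}J^*.$$
*The same holds for any knapsack values satisfying (3).*

The heuristic does not use future releases. It is therefore competitive online, under any arrival process independent of the disappearances.

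## 3 Performance of the MPI Heuristic

By Lemma 2.1 we must bound the total value $v$ of the rested items. We first extract from the relaxation a deterministic price that few items exceed. The knapsack step then reduces the problem to collisions between pairs of large items. Finally, we bound pairs by triples, triples by quadruples, and so on, until spontaneous disappearance alone suffices.

Put $k=2\Lambda$. The letter $K$ denotes a power $(\Lambda/\gamma)^C$ with an absolute exponent that may change between occurrences. We assume $R>0$, since otherwise all costs vanish.

For $t\ge r_i$, put $n_i(t)=q_i^{t-r_i}$, and define the *level* $z_i(t)=(v_i(t)/w_i)^{1/k}$. By (2), a level grows by a factor at most $p^{-1/k}$ per period. Spontaneous disappearance outweighs this growth, because (1) and the arithmetic–geometric mean inequality give
$$q\,p^{-1/k}=(1-d)^{1-1/k}(1+g)^{1/k}\le1-d/2. \tag{4}$$

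### 3.1 Averaging over Different Time Scales

Sequences are indexed by $\mathbb Z$ and are zero where undefined. For a nonnegative sequence $\phi$, let
$$M^\pm\phi(t)=\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}\phi(t\pm j).$$
The Hardy–Littlewood inequality [7] states that $\|M^\pm\phi\|_u\le\frac u{u-1}\|\phi\|_u$ for $1<u<\infty$. The constant is $1$ for $u=\infty$. An average of $\phi(t),\phi(t\pm1),\dots$ with nonincreasing weights is at most $M^\pm\phi(t)$.

We need the following standard dual form. For $0<\lambda<1$, put $\Gamma_\lambda x(t)=\sum_s\lambda(1-\lambda)^{|t-s|}x(s)$.

**Lemma 3.1.** *For nonnegative sequences $x_j$, any $\lambda_j\in(0,1)$ and $1\le u<\infty$,*
$$\Big\|\sum_j\Gamma_{\lambda_j}x_j\Big\|_u\le2u\Big\|\sum_jx_j\Big\|_u.$$

*Proof.* For $\phi\ge0$ we have $\langle\phi,\Gamma_{\lambda_j}x_j\rangle=\langle\Gamma_{\lambda_j}\phi,x_j\rangle\le\langle M^+\phi+M^-\phi,x_j\rangle$. Sum over $j$, then use Hölder's inequality and the maximal inequality with the exponent conjugate to $u$. ∎

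### 3.2 Calculation of a Deterministic Price

Given thresholds $\tau_i\in\{r_i,\dots,T\}\cup\{\infty\}$, call item $i$ *young* at $t$ if $r_i\le t<\tau_i$, and *old* if $t\ge\tau_i$. For old items put
$$\rho_i(t)=(1-d_i/k)^{t-\tau_i},\qquad G_{i,\ell}(t)=w_i\,n_i(\tau_i)\,z_i(\tau_i)^\ell\rho_i(t).$$
By (4), $w_in_i(t)z_i(t)\le G_{i,1}(t)$ for old items.

**Lemma 3.2.** *There are thresholds $\tau_i$ and a positive sequence $\pi$ such that:*

* *(a) $\sum_i\sum_{t<\tau_i}n_i(t)v_i(t)+\|\pi\|_k^k\le K^kR$;*
* *(b) $z_i(t)\le\pi(t)$ whenever $i$ is young at $t\le T$;*
* *(c) $\sum_iG_{i,\ell}(t)\le\pi(t)^\ell$ for all $t$ and $1\le\ell\le k$.*

*Proof.* Let $\bar v_i$ and $\bar z_i$ be the running maxima of $v_i$ and $z_i$. They obey the same growth bounds. Put $f_i=w_in_i\bar z_i$, which by (4) is nonincreasing from $r_i$ on. For any thresholds define
$$Y=\sum_i\sum_{t<\tau_i}n_i(t)\bar v_i(t),\qquad F(t)=\sum_{i:\,\tau_i\le t}f_i(t).$$

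*Step 1: some thresholds give $Y+\|F\|_k^k\le K^kR$.* In an optimal relaxed solution, let an item have cost $y$, be present with probability $\alpha(t)$, and be selected with probability $x(t)$. Take as its threshold the first $\sigma\le T$ with $\alpha(\sigma)\le n(\sigma)/2$, or $\sigma=\infty$ if there is none.

Consider resting the item before $\sigma$ and selecting it afterwards. It is then present at each $t\le T$ with probability at most $2\Lambda\alpha(t)$, since $q/p\le\Lambda$ and $\alpha(t+1)\ge p\alpha(t)$. By Lemma 2.1,
$$m(r)+\sum_{t<\sigma}n(t)v(t)\le2\Lambda y.$$
By (2), $\bar v(t)\le g\,m(r)+(1-p)\sum_{r<s\le t}v(s)$. Using $\sum_{t\ge s}n(t)=n(s)/d$ and (1), we get $\sum_{t<\sigma}n(t)\bar v(t)\le2\Lambda^2y$. Hence $Y\le2\Lambda^2R$.

If $\sigma$ is finite, then
$$n(\sigma)/2\le n(\sigma)-\alpha(\sigma)=(q-p)\sum_{s<\sigma}x(s)q^{\sigma-1-s}.$$
Put $h(s)=w\,x(s)\bar z(s)\mathbf 1\{s<\sigma\}$. For $t\ge\sigma$, inequalities (4) and $(q-p)p^{-1/k}\le\Lambda d$ give
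$$f(t)\le2\Lambda d\sum_{s<\sigma}(1-d/2)^{t-1-s}h(s)\le8\Lambda\,\Gamma_{d/2}h(t).$$
Since $\sum_iw_ix_i(s)\le1$ and $x_i\le n_i$, Jensen's inequality gives $\|\sum_ih_i\|_k^k\le Y$. Lemma 3.1 now yields $\|F\|_k^k\le(16\Lambda k)^kY$.

*Step 2: optimizing the thresholds.* Choose the $\tau_i$ to minimize $Y+2^{-k-1}\|F\|_k^k$. Then still $Y+\|F\|_k^k\le K^kR$.

Suppose $i$ is young at $t\le T$, and consider lowering $\tau_i$ to $t$. With sums taken over $t\le s<\tau_i$, this lowers $Y$ by $\sum f_i\bar z_i^{k-1}$. Since $f_i\le\bar z_i$, it raises $\|F\|_k^k$ by at most $2^k\sum f_i(F^{k-1}+\bar z_i^{k-1})$. Minimality therefore gives $\sum f_i\bar z_i^{k-1}\le\sum f_iF^{k-1}$. As $\bar z_i$ is nondecreasing and $f_i$ is nonincreasing,
$$z_i(t)^{k-1}\le M^+(F^{k-1})(t).$$

*Step 3: the price.* Define
$$\pi(t)=\big(M^+(F^{k-1})(t)\big)^{1/(k-1)}+\sum_iG_{i,1}(t)+\Big(\sum_iG_{i,k}(t)\Big)^{1/k}+2^{-|t|}R^{1/k}.$$
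Step 2 gives (b). Claim (c) holds for $\ell=1$ and $\ell=k$, and hence for all $\ell$ in between by Hölder's inequality.

It remains to bound the first three terms in norm. The first has $k$-norm at most $2\|F\|_k$, by the maximal inequality.

For the second, let $\lambda=d/k$ and $s,t\ge\tau$. Then $f(s)\ge q^{s-\tau}f(\tau)$ and $|t-s|\le(t-\tau)+(s-\tau)$. Therefore
$$\Gamma_\lambda(f\mathbf 1_{[\tau,\infty)})(t)\ge\frac{\lambda}{\lambda+d}f(\tau)\rho(t)\ge\frac{G_{1}(t)}{k+1}.$$
Lemma 3.1 bounds the norm of the second term by $2k(k+1)\|F\|_k$.

For the third, (1), (2) and Lemma 2.1 give
$$\sum_tG_k(t)=\frac kd\,n(\tau)v(\tau)\le k\Lambda\,n(\tau)m(\tau)\le k\Lambda\Big(m(r)+\sum_{t<\tau}n(t)v(t)\Big).$$
Summed over the items, this is at most $k\Lambda(R+Y)$. This proves (a). ∎

### 3.3 The Knapsack Step

Give every item two independent coins in each period. The *natural* coin lets it stay with probability $q$. The *promotion* coin, used only if the item is selected, lets it stay with probability $p/q$. Let $N_t\supseteq S_t$ consist of the released items whose natural coins have let them stay until $t$. The events $\{i\in N_t\}$ are independent, with probabilities $n_i(t)$.

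Put $\omega=\gamma/(2k)$ and $\theta=(\Lambda/\omega)^{1/k}$. Call an item *small* if $w_i\le\omega$, and *large* otherwise. Let $\zeta_t$ be the least $\zeta\ge\pi(t)$ with
$$\sum_{j\in N_t\text{ small and old}}w_j\min\{z_j(t),\zeta\}\le\gamma\zeta. \tag{5}$$
It is independent of the coins of the large items.

**Lemma 3.3.** *For $t\le T$, the following hold under the MPI heuristic.*

*(i) $\mathbb E\zeta_t^k\le(3\pi(t)/\gamma)^k$.*

*(ii) If $a\in S_t$ is large and $z_a(t)>\theta\zeta_t$, then $B_t$ contains a large old item $j$ with $z_j(t)\ge z_a(t)/\theta$.*

*(iii) With the last sum taken over pairs of large old items in $S_t$,*
$$\frac1\Lambda\sum_{i\in S_t\setminus B_t}v_i(t)\le\sum_{i\in N_t\text{ young}}v_i(t)+\zeta_t^k+\sum_{\{i,j\}}\min\{z_i(t),z_j(t)\}^k.$$

*Proof.* (i) If $\zeta_t>\pi(t)$, then (5) is an equality whose terms are each at most $\omega\zeta_t$. Summing over ordered $k$-tuples of distinct small old items in $N_t$,
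$$\sum\prod_jw_jz_j(t)\ge(\gamma-k\omega)^k\zeta_t^k=(\gamma\zeta_t/2)^k. \tag{6}$$
By independence and Lemma 3.2(c), the left side has mean at most $\pi(t)^k$. This gives (i).

For the other parts, let $H$ be the set of small items in $S_t$ with level above $\zeta_t$. They are old by Lemma 3.2(b), so by (5) they weigh at most $\gamma$. By (W), $H$ together with any one item is feasible. Indeed, in the second alternative of (W) there are no small items.

(ii) Suppose all items of $B_t\setminus H$ have level below $z_a/\theta$. By (3), their knapsack values total at most $\Lambda(z_a/\theta)^k=\omega z_a^k<\nu_a$. Then $H\cup\{a\}$ beats $B_t$, a contradiction. So some $j\in B_t\setminus H$ has $z_j\ge z_a/\theta>\zeta_t$. Such an item is old and large.

(iii) Let $B'$ be $H$ together with a large old item of highest level in $S_t$, if there is one. By (3) and the optimality of $B_t$, the left side is at most $\sum_{S_t\setminus B'}v_i$. By (5), the small old items in this sum contribute at most $\zeta_t^k$. Each large old item in it is covered by the pair it forms with the chosen one. ∎

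### 3.4 Collisions of Large Items

**Lemma 3.4.** *The expectation of the last sum in Lemma 3.3(iii), summed over $t\le T$, is at most $K^k\|\pi\|_k^k$.*

*Proof.* Scale the costs so that $\|\pi\|_k=1$. All items in this proof are large. Fix an ordering of them by nonincreasing $p_i$. The first member $a$ of a nonempty set $A$ is its *slowest* member.

Let $A$ consist of items old at $t\le T$. Let $\ell$ be an integer with $0\le\ell\le k-2$ and $|A|+\ell\le k$. Define
$$X_{A,\ell}(t)=z_a(t)^\ell\prod_{j\in A}w_jz_j(t)\cdot\mathbf 1\{A\subseteq S_t\}.$$
The extra power is placed on the slowest member so that selecting *any* member offsets its growth.

Young items may influence which old items survive, so we must allow for conditioning on them. Let $E_Z$ be the event that $j\in N_{\tau_j}$ for all $j\in Z$. Define
$$U_{A,\ell}(t)=\max_Z\mathbb E[X_{A,\ell}(t)\mid E_Z],\qquad D_{A,\ell}(t)=\max_Z\mathbb E[X_{A,\ell}(t)\mathbf 1\{A\cap B_t=\emptyset\}\mid E_Z].$$
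The maxima are over all sets $Z$, including $\emptyset$, of items with $t<\tau_j<\infty$. Write $U_{h,\ell}$ and $D_{h,\ell}$ for the sums over sets $A$ of size $h$. Since $S_t\subseteq N_t$, we have $U_{h,0}\le\pi^h$.

*Step 1: a rested set can be enlarged.* Let $\ell\ge1$, $A\subseteq S_t$ and $A\cap B_t=\emptyset$. By Lemma 3.3(ii), either $z_a\le\theta\zeta_t$, or some old $j\in S_t\setminus A$ has $z_j\ge z_a/\theta$. In the second case,
$$X_{A,\ell}\le(\theta^\ell/\omega)\,X_{A\cup\{j\},\ell-1},$$
whichever of $a$ and $j$ is slower. In the first case we use $S_t\subseteq N_t$, independence and Lemma 3.3(i). Since $\theta^\ell\le\Lambda/\omega$, summing over $A$ gives
$$D_{h,\ell}\le\frac{\Lambda k}{\omega^2}\Big(U_{h+1,\ell-1}+(3/\gamma)^\ell\pi^{h+\ell}\Big). \tag{7}$$

*Step 2: growth occurs only while the whole set is rested.* Fix $A,\ell,t,Z$, and write $\mathbb E'$ for expectation given $E_{Z\cup A}$. This conditioning does not affect the coins of $j\in A$ from period $\tau_j$ on. For $\tau_a\le s\le t$, let $A_s$ be the members of $A$ that are old at $s$, and put
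$$Q_s=z_a(s)^\ell\prod_{j\in A_s}\frac{z_j(s)}{\rho_j(s)}\prod_{j\in A\setminus A_s}z_j(\tau_j)\cdot\mathbf 1\{A_s\subseteq S_s\}.$$
Using natural coins only, (4) gives $\mathbb E'Q_{\tau_a}\le z_a(\tau_a)^\ell\prod_{j\in A}z_j(\tau_j)$.

Let $\chi_j$ equal $p_j$ if $j\in B_s$, and $q_j$ otherwise. Given the history and $B_s$, the expectation of $Q_{s+1}$ is at most $Q_s$ times
$$p_a^{-\ell/k}\prod_{j\in A_s}\frac{\chi_j\,p_j^{-1/k}}{1-d_j/k}.$$
Here we have discarded the indicators of members that become old at $s+1$. Each fraction is at most $1$ by (4). If some $j\in A_s$ is selected, then $p_a\ge p_j$ and $\ell\le k-2$ give
$$p_a^{-\ell/k}p_j^{1-1/k}\le p_j^{1/k}\le1-d_j/k,$$
so the whole multiplier is at most $1$. Otherwise the multiplier is at most $(1+g_a)/(1-d_a/k)\le1+2\Lambda d_a$. Therefore
$$\mathbb E'Q_t\le z_a(\tau_a)^\ell\prod_{j\in A}z_j(\tau_j)+2\Lambda d_a\sum_{s=\tau_a}^{t-1}\mathbb E'\big[Q_s\mathbf 1\{A_s\cap B_s=\emptyset\}\big].$$

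Multiply by $\prod_{j\in A}w_jn_j(\tau_j)\rho_j(t)$. Since $X_{A,\ell}(t)$ vanishes outside $E_A$, the left side becomes $\mathbb E[X_{A,\ell}(t)\mid E_Z]$. In the same way, the $s$-th expectation on the right becomes at most
$$(1-d_a/k)^{t-s}\,D_{A_s,\ell}(s)\prod_{j\in A\setminus A_s}G_{j,1}(t),$$
because $Z\cup(A\setminus A_s)$ is an allowed conditioning set at epoch $s$. Note that $a$ is also the slowest member of $A_s$.

Maximize over $Z$, sum over $A$, and apply Lemma 3.2(c). Writing $a'$ for the slowest member of $A'$, we obtain
$$U_{h,\ell}\le\pi^{h+\ell}+2\Lambda k\sum_{h'=1}^h\pi^{h-h'}\sum_{|A'|=h'}\Gamma_{d_{a'}/k}D_{A',\ell}. \tag{8}$$

*Step 3: closing the recursion.* Put $Y_\ell=\max_{1\le h\le k-\ell}\|U_{h,\ell}\|_{k/(h+\ell)}$, so that $Y_0\le1$. Hölder's inequality gives $\|\pi^{h-h'}x\|_{k/(h+\ell)}\le\|x\|_{k/(h'+\ell)}$ for any sequence $x$. Apply this in (8), followed by Lemma 3.1 and (7). With $K_0=4\Lambda^2k^4/\omega^2$,
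$$Y_\ell\le1+K_0\big(Y_{\ell-1}+(3/\gamma)^\ell\big).$$
By induction, $Y_\ell\le(9K_0/\gamma)^\ell$.

For old $i,j\in S_t$ we have $\min\{z_i,z_j\}^k\le\omega^{-2}X_{\{i,j\},k-2}$. The sum in the lemma is thus at most $\omega^{-2}\|U_{2,k-2}\|_1\le K^k$. ∎

*Proof of Theorem 2.3.* Apply Lemma 2.1, noting that $\sum_im_i(r_i)\le R$. Sum Lemma 3.3(iii) over $t$ and take expectations. Each of its three terms is at most $K^kR$, by Lemmas 3.2(a), 3.3(i) and 3.4. ∎

## 4 Items with Arbitrary State Spaces

Now let each item be a finite Markov decision chain with a known release epoch and initial state. It has transition matrices $P^0$ (rested) and $P^1$ (selected), which may depend on time. It has costs $c(t,x)\ge0$ and a costless absorbing state $\dagger$. Suppose that, for a constant $\kappa>0$, each item has a number $L\ge1$ such that:

* **(A1)** from any state and epoch, under any policy, the expected number of epochs spent outside $\dagger$ is at most $L$;
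* **(A2)** $P^0(x,y)\le(1+\kappa/L)P^1(x,y)$ for all $x$ and all $y\ne\dagger$.

For example, take a product with at most $Q$ units and a common demand, which sells one unit per period with probability $1-p$ or $1-q$. Under (O), it satisfies both conditions with $L=Q/(1-q)$ and $\kappa=Q(\Lambda-1)$.

**Theorem 4.1.** *There are $\delta_0>0$ and $C$, depending only on $\kappa$, with the following property. If (A1) and (A2) hold and all weights are at most $\delta\le\delta_0$, then the policy constructed below has expected cost at most*
$$\big(1+C\sqrt{\delta\ln(1/\delta)}\big)R.$$
*It is computed from one linear program and single-item dynamic programs.*

The policy follows simulated runs of a relaxed solution, an idea used in [8]. Items that leave their runs are handled in a small reserved space.

*Proof.* Constants $C$ in this proof depend only on $\kappa$. Put $d=1/(2L)$, $g=2\kappa d$ and $k=\lceil4\kappa+2\rceil$.

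*Step 1: a decaying level.* Let $m(t,x)$ be the item's unconstrained optimal cost-to-go. Let $v(t,x)\ge0$ be the extra cost of resting once and then acting optimally. An item will be called *senior* from some epoch on, and will then be selected only when $v>0$. As in Lemma 2.1, its cost as a senior is the initial value of $m$ plus the sum of $v$ over rested epochs, in expectation.

By (A2), $v\le gm$, and the expected next value of $m$ for a senior is at most $(1+g)m$. Outside $\dagger$, let $\varphi$ be $1$ plus the maximal expected remaining lifetime divided by $L$. Set $\varphi=0$ at $\dagger$. Then $1\le\varphi\le2$ outside $\dagger$, and the expected next value of $\varphi$ is at most $(1-d)\varphi$. Define
$$\psi=\varphi^{1-1/k}(gm/w)^{1/k},\qquad\text{so that}\qquad v\le w\psi^k\le2^kgm.$$
By Hölder's inequality and the calculation in (4), the expected next value of $\psi$ for a senior is at most $(1-d/2)\psi$.

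*Step 2: stopped runs.* Fix $b\le1$ and $\varepsilon\in(0,1]$. An item's *run* follows an optimal solution of $R(b)$, but stops with probability $\varepsilon d$ after each selection. Let $\mu_i(s,y)$ be the probability that the run of $i$ selects at $s$ and moves to $y$. Continuing a stopped run would cost at least $m$, so
$$\text{expected cost of all runs before stopping}+\varepsilon\sum_{i,s,y}d_i\mu_i(s,y)m_i(s+1,y)\le R(b). \tag{9}$$
Put
$$F_i(t)=w_id_i\sum_{s<t}(1-d_i/2)^{t-1-s}\sum_y\mu_i(s,y)\psi_i(s+1,y),\qquad F=\sum_iF_i.$$
Since $\sum_{i,y}w_i\mu_i(s,y)\le1$, Lemma 3.1, Jensen's inequality and (9) give
$$\|F\|_k^k\le C\,R(b)/\varepsilon. \tag{10}$$

*Step 3: $R(1/2)\le CR$.* Take $b=\varepsilon=1$, and operate each item as follows. Until it becomes senior, rest it. Whenever the relaxed policy would select it, make it senior after the transition with probability $(g+d)/(1+g)$.

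By (A2) and induction, the probability of being non-senior in any state other than $\dagger$ is at most that for the unstopped run. The probability of becoming senior at $(s+1,y)$, with $y\ne\dagger$, is at most $(2\kappa+1)d\,\mu(s,y)$. Hence the sum of $w\psi$ over seniors has mean at most $F'(t)=(2\kappa+1)F(t)$.

Select a senior when $v>0$ and $\psi>2F'(t)$. The expected selected weight is at most $1/2$, and the expected rested value is at most $(2F'(t))^k$. By (9) and (10), the total cost is at most $CR$. Convexity now gives $R(1-2\eta)\le(1+C\eta)R$ for $0\le\eta\le1/4$.

*Step 4: the policy.* Put
$$\eta^2=8k\delta\ln(1/\delta),\qquad b=1-2\eta,\qquad\varepsilon=\eta^2.$$
Choose $\delta_0$ so that $\eta\le1/4$, $k\delta\le\eta/2$ and $\delta\le\varepsilon$. Simulate independent runs. Call an epoch *crowded* if their selections weigh more than $1-\eta$.

Non-senior items copy their runs, except that all of them are rested in a crowded epoch. If a selection is denied, couple the real transition maximally with that of the run. An item becomes senior when its run stops or their states differ. The coupling is implemented by drawing the run's transition after observing the real one.

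Seniors share the remaining capacity $\eta$. Let $\zeta\ge0$ be the largest solution of $\sum_{\text{seniors}}w\min\{\psi,\zeta\}=\eta\zeta$, and select the seniors with $\psi>\zeta$ and $v>0$. They fit. As in (6), the value of the rested seniors is at most
$$\eta\zeta^k\le2^k\eta^{1-k}\sum\prod_jw_j\psi_j, \tag{11}$$
where the sum is over ordered $k$-tuples of distinct seniors.

*Step 5: its cost.* For the analysis, generate each item's *data* in advance, independently across items. The data consist of its run and, for each selection, the coupled state to be used if that selection is denied. By (A2), the probability that the run selects at $s$ and this alternative state is a given $y\ne\dagger$ different from the run's state is at most $g\mu(s,y)$.

Given the data of any $k$ items, Bernstein's inequality bounds the probability that a fixed epoch is crowded by
$$e^{-\eta^2/(8\delta)}=\delta^k\le\varepsilon^k. \tag{12}$$

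By (9), the costs of non-seniors and the values of $m$ on entry through stopping total at most $R(b)$. By (9) and (12), entries through a mismatch add at most $2\kappa\varepsilon^{k-1}R(b)$.

It remains to bound (11). The data determine when and in which state each item becomes senior. Later transitions use fresh independent randomness. Given all data, the expected product for a tuple is therefore at most the product of its entry values $w_j\psi_j$, each multiplied by $1-d_j/2$ for every elapsed period.

Expand this product over entry epochs and over the two kinds of entry. The terms in which all entries are by stopping have total mean at most $\prod_j\varepsilon F_j(t)$. Every other term contains the indicator of a crowded epoch. By (12), those terms have total mean at most $\varepsilon^k\prod_j(2\kappa+1)F_j(t)$. By (10), the expectation of (11), summed over $t$, is at most
$$C\eta^{1-k}\varepsilon^k\|F\|_k^k\le C\eta^{k-1}R(b).$$
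The total cost is at most $(1+C\eta)R(b)$, and Step 3 completes the proof. ∎

## 5 Worst-Case Results

We return to the items of Section 2. In this section $\beta=1$ and every odds ratio equals $\Lambda$, so $g=(\Lambda-1)d$. With deadline cost $c$ and $h\ge1$ periods to go, $v=gcp^h$.

**Theorem 5.1.** *For all large $\Lambda$, there is a KPPI instance satisfying (O), with all weights $1$ and a common deadline, in which*
$$J^{\rm MPI}\ge\Big(\frac{\Lambda}{C\ln\Lambda}\Big)^{\Lambda}J^*,$$
*where $C$ is absolute. Hence, for fixed $\gamma$, the worst-case ratio under (O) and (W) is $\Lambda^{\Theta(\Lambda)}$ as $\Lambda\to\infty$.*

*Proof.* We use a chain of groups, each of which keeps a faster group out of the knapsack until it is too late. Let $N=4\lceil8\ln\Lambda\rceil$. For $j=0,\dots,\Lambda$, put
$$d_j=\Lambda^{-4(\Lambda+1-j)},\qquad c_j=\Lambda^j,\qquad h_j=\frac N{4\Lambda d_j}.$$
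The deadline is $T=h_0$, and group $j$ has $\lceil Nq_j^{-T}\rceil$ items. Note that $-\ln p_j=\Lambda d_j(1+O(\Lambda^{-3}))$.

*The heuristic.* With more than $h_{j+1}$ periods to go, (3) gives $\nu_{j+1}/\nu_j\le\Lambda^6e^{-N/5}<1$. So if group $j$ never empties, group $j+1$ is selected at most $h_{j+1}$ times. Group $0$ is selected at most $h_0$ times.

Let successive selections from a group use one sequence of promotion coins. By Markov's inequality, with probability at least $1/2$, fewer than $N/2$ of the first $h_j$ coins cause a removal. By Chebyshev's inequality, with probability at least $1/2$, more than $N/2$ items of group $j$ survive all their natural coins. These $2(\Lambda+1)$ events are independent. If all occur, induction on $j$ shows that no group empties. Thus $J^{\rm MPI}\ge4^{-\Lambda-1}\Lambda^\Lambda$.

*A better policy.* For $1\le j\le\Lambda$, let $H_j=\lfloor\ln(\Lambda/N)/d_j\rfloor<T$, and let $H_{\Lambda+1}=0$. Select from group $j$ when the number of periods to go lies in $(H_{j+1},H_j]$. At the start of this window, the group's size is binomial with mean at most $2\Lambda$. Define
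$$\Phi(n)=\sum_{r\ge1}\frac{\Lambda^{r-1}}{(r-1)!}\binom nr\ge n.$$
Its mean at the start of the window is at most $e^{3\Lambda}$.

If one of $n\ge1$ items is selected and $n'$ remain, then
$$\mathbb E\binom{n'}r=q^r\binom{n-1}r+pq^{r-1}\binom{n-1}{r-1}.$$
Comparing coefficients of $\binom{n-1}r$ shows that $\mathbb E\Phi(n')\le p\Phi(n)$, provided $q^r-p\le(\Lambda/r)\,p(1-q^r)$ for $r\ge1$. This holds because $1-q^r\ge rdq^{r-1}$ and $\Lambda pd=q(1-p)$.

Since $p_j^{H_j-H_{j+1}}\le2(N/\Lambda)^\Lambda$, group $j\ge1$ costs at most $2\Lambda^je^{3\Lambda}(N/\Lambda)^\Lambda$. Group $0$ costs at most $N+1$. Hence $J^*\le5e^{3\Lambda}N^\Lambda$, which gives the claim. ∎

**Proposition 5.2.** *For every $\Lambda\ge2$, the ratio $J^{\rm MPI}/J^*$ is unbounded over KPPI instances satisfying (O) alone.*

*Proof.* Fix integers $1\le a<b$, and take the following items.

* Item $A$ has weight $1$, $d=1/M$, deadline $bM$ and cost $1$.
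* Item $B$ has weight $1$, $d=1/(aM)$, deadline $aM$ and cost $c_B=2a\Lambda e^{\Lambda(1+a-b)}$.
* There are $n$ identical tiny items of weight $1/n$, with $p=1/2$ and deadline $bM$. Their total expected cost is $1/M$ if they are rested in exactly $aM$ periods.

Let $n\to\infty$ and then $M\to\infty$. By (3), $\nu_B>\nu_A$ before epoch $aM$. Before the respective deadlines, $M\nu_A$ and $M\nu_B$ lie between positive constants independent of $M$.

The tiny items are selected together. By the law of large numbers, after $h$ rested periods their values $v$ total $(1+o(1))\,g(1+g)^{h-aM}/M$ with probability tending to one. So there is an $h_0$ independent of $M$ such that, while $A$ is present, they are rested if $h<aM-h_0$ and selected if $h\ge aM+h_0$. If $B$ stays until its deadline, $A$ is therefore selected at most $2h_0$ times. Hence
$$J^{\rm MPI}\ge(1-o(1))\,p_B^{aM}q_A^{bM}(p_A/q_A)^{2h_0}\longrightarrow e^{-\Lambda-b}.$$

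Selecting $A$ for $aM$ periods and the tiny items afterwards has limiting cost at most $e^{-b-(\Lambda-1)a}+c_B$. Since $c_Be^b\to0$ as $b\to\infty$, the supremum of the ratio is at least $e^{(\Lambda-1)a-\Lambda}$ for every $a$. ∎

The last result concerns the two naive rules tested in [12]: earliest deadline first (EDF) and greedy selection in random order (RND).

**Proposition 5.3.** *For every $\Lambda\ge2$, there are KPPI instances satisfying (O), with two items of weight $1$, in which the ratios of EDF and RND to the optimum grow exponentially with the horizon.*

*Proof.* Item $1$ has fixed parameters $p,q$, deadline $h+1$ and cost $p^{-h-1}$. Item $2$ has deadline $h$, cost $1$ and $p_2>2p/(p+q)$. Giving priority to item $1$ costs at most $2$.

With probability $p_2^h$, both coins of item $2$ let it stay in each of the first $h$ periods. EDF therefore costs at least $(p_2q/p)^h$. If its order is drawn once, RND costs at least half as much. If the order is redrawn in each period, RND costs at least $\big(p_2(p+q)/(2p)\big)^h$. Both bases exceed $1$. ∎

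On these same instances, Theorem 2.3 keeps the ratio of the MPI heuristic bounded.

## References

[1] D. B. Brown and J. E. Smith, Index policies and performance bounds for dynamic selection problems, *Management Science* 66 (2020).

[2] C. W. Chan and V. F. Farias, Stochastic depletion problems: effective myopic policies for a class of dynamic optimization problems, *Mathematics of Operations Research* 34 (2009), 333–350.

[3] N. Gast, B. Gaujal and C. Yan, LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality, arXiv:2106.10067.

[4] C. Gocmen, T. Lykouris, D. Sinha and W. Weng, Scheduling in queueing systems with uncertain and evolving holding costs, arXiv:2505.21331.

[5] D. Graczová and P. Jacko, Generalized restless bandits and the knapsack problem for perishable inventories, *Operations Research* 62 (2014).

[6] S. Guha, K. Munagala and P. Shi, Approximation algorithms for restless bandit problems, *Journal of the ACM* 58 (2010).

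[7] G. H. Hardy and J. E. Littlewood, A maximal theorem with function-theoretic applications, *Acta Mathematica* 54 (1930), 81–116.

[8] Y. Hong, Q. Xie, Y. Chen and W. Wang, Restless bandits with average reward: breaking the uniform global attractor assumption, arXiv:2306.00196.

[9] W. Hu and P. Frazier, An asymptotically optimal index policy for finite-horizon restless bandits, arXiv:1707.00205.

[10] S. Im, B. Moseley and K. Pruhs, Online scheduling with general cost functions, *SIAM Journal on Computing* 43 (2014).

[11] P. Jacko, Resource capacity allocation to stochastic dynamic competitors: knapsack problem for perishable items and index-knapsack heuristic, *Annals of Operations Research* 241 (2016).

[12] P. Jacko and J. Niño-Mora, Time-constrained restless bandits and the knapsack problem for perishable items, *Electronic Notes in Discrete Mathematics* 28 (2007), 145–152.

[13] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, Scheduling policies for minimizing age of information in broadcast wireless networks, arXiv:1801.01803.

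[14] Z. Li, K. Gurushankar, M. Harchol-Balter and A. Scheller-Wolf, Improving upon the generalized cμ rule: a Whittle approach, arXiv:2504.10622.

[15] J. Niño-Mora, Markovian restless bandits and index policies: a review, *Mathematics* 11 (2023), 1639.

[16] C. H. Papadimitriou and J. N. Tsitsiklis, The complexity of optimal queuing network control, *Mathematics of Operations Research* 24 (1999), 293–305.

[17] D. Segev, Near-optimal adaptive policies for serving stochastically departing customers, arXiv:2209.13878.

[18] R. R. Weber and G. Weiss, On an index policy for restless bandits, *Journal of Applied Probability* 27 (1990), 637–648.

[19] P. Whittle, Restless bandits: activity allocation in a changing world, *Journal of Applied Probability* 25A (1988), 287–298.
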